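# Differentiating Through Federated Training Without Revisiting Clients: Algorithms and Tight Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative differentiation (ITD) computes the hypergradient of the model that training actually produces. Its backward pass must return to the clients of the forward pass, which cross-device federated systems generally cannot do. We show that the cost of this restriction is governed by the per-round privacy parameter $\rho=G^2/(2\sigma^2)$, where $G$ bounds a client update and $\sigma$ is the Gaussian noise level of the aggregate.

For arbitrary smooth training dynamics, fresh clients can reproduce the distribution of backpropagation with an overhead of about $e^{\rho}$ in clients and no extra rounds. A second estimator needs only aggregated sums and is exactly unbiased. For strongly convex federated SGD with a small stepsize, its variance is bounded independently of the dimension and the horizon.

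We also prove lower bounds against all protocols that contact each client once. For one training round with unit mean cohort size in dimension $d$, the optimal cost at small error $\varepsilon$ is $\widetilde\Theta(\Gamma d/\varepsilon^2)$ bits. The factor $\Gamma$ equals $e^{2\rho}$ for $1\le\rho\le\frac14\log d$, equals $d$ for $\rho\ge\log d$, and follows an explicit curve in between. In particular, without noise it is optimal to transmit entire Jacobians.

## 1 Introduction

Federated hypergradient methods seek to differentiate a validation loss through a distributed training problem while exchanging only vectors. Xiao and Ji (2023) proposed AggITD, which builds its estimate from the intermediate iterates of training. They argued that ITD suits the federated setting better than approximate implicit differentiation (AID), and noted that stochastic ITD lacked an analysis. Their estimator takes derivatives on samples independent of those used for training. Its target is therefore the same as that of AID: the implicit gradient at the exact lower-level minimizer.

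We study the derivative of stochastic training itself. Clients $\zeta$ are drawn independently from a population $P$. In round $t=0,\dots,N-1$, a cohort $S_t$ of $\mathrm{Poisson}(n)$ clients participates, where $n\ge1$, and

$$
a_t=\sum_{\zeta\in S_t}q(x,y_t;\zeta)+\sigma\xi_t,\qquad y_{t+1}=U_t(x,y_t,a_t),\qquad \Phi(x)=\mathbb E f(x,y_N). \tag{1}
$$

Here $x\in\mathbb R^{d_1}$ is the upper-level variable, $y_t\in\mathbb R^{d_2}$ is the server state, $y_0$ is fixed, and $\xi_t\sim\mathcal N(0,I)$. The update $q\in\mathbb R^{d_2}$ may include local steps and smooth clipping, and $U_t$ is the server optimizer. The case $\sigma>0$ is the usual form of differentially private federated training (McMahan et al., 2018).

The gradient $\nabla\Phi$ contains information that the implicit gradient misses. Consider scalar client losses $-\zeta xy$ with uniform $\zeta=\pm1$, regularizer $\mu y^2/2$, and $f=y^2/2$. The lower-level minimizer is zero for every $x$. The implicit gradient vanishes, and so does the mean of AggITD. Yet federated SGD with stepsize $\lambda$ has

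$$\Phi'(x)=\frac{\lambda^2x}{n}\sum_{k<N}(1-\lambda\mu)^{2k}.$$

Reverse-mode differentiation estimates $\nabla\Phi$ using vectors, but it contacts every cohort twice. Rush, Charles and Garrett (2024) point out that this is incompatible with many cross-device systems. Their forward and mixed modes avoid the second visit by transmitting Jacobians. This leaves a basic question: *can the efficiency of backpropagation be retained when no client is contacted twice?*

### 1.1 Main contributions

**Backpropagation with fresh clients.** SwapITD reproduces the law of reverse mode up to any prescribed total variation error. It requires no convexity or stability, and its overhead does not depend on the dimension or on any Lipschitz constant (Theorem 1).

**An unbiased aggregated estimator.** TiltITD uses only broadcasts and sums. Each fresh client multiplies its vector–Jacobian product by one scalar. The result is exactly unbiased for $\nabla\Phi$. For strongly convex training, its second moment is controlled by $e^{2\rho}$ (Theorem 2). When $\sigma=G$, this factor is $e$.

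**Lower bounds and the optimal cost.** We prove a bit lower bound that permits arbitrary messages and unlimited computation (Theorem 3). It shows that both exponents, $\rho$ and $2\rho$, are sharp. For one-round problems with $n=1$, we determine the optimal cost for every $\rho\ge1$ up to logarithms (Theorem 4).

| Estimator | Revisits clients | Numbers per client | Relation to $\nabla\Phi$ |
|---|---|---|---|
| Reverse mode | yes | $O(d)$ | unbiased |
| Forward mode | no | $O(d^2)$ | unbiased |
| AID, AggITD | not needed | $O(d)$ | biased in general |
| **SwapITD** | no | $O(d)$ | law of reverse mode, up to $\delta$ |
| **TiltITD** | no | $O(d)$ | unbiased |

*Table 1: Comparison for $d_1,d_2=O(d)$. The last two rows require $\sigma>0$.*

### 1.2 Related work

**Bilevel optimization.** Maclaurin et al. (2015) and Franceschi et al. (2017) develop differentiation through training, and Iutzeler et al. (2024) analyze the derivatives of SGD iterates. These works differentiate on the samples used for training. Forward gradients along random directions (Baydin et al., 2022) need no second visit, but multiply the second moment by a factor of order $d_1$.

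**Federated bilevel optimization.** FedNest (Tarzanagh et al., 2022), AggITD and SimFBO (Yang et al., 2023) address the implicit objective. Our lower bounds concern $\Phi$ and do not apply to that objective. The closest framework is federated automatic differentiation (Rush et al., 2024). We know of no earlier stateless estimator of $\nabla\Phi$ with vector messages and dimension-free variance, and no earlier lower bound for this task.

**Interactivity and privacy.** The idea of replacing a user by a posterior sample comes from Joseph, Mao, Neel and Roth (2019), who use rejection sampling for protocols with pure local privacy. In our setting the individual messages are not private, the posterior couples the whole cohort, and likelihood ratios are unbounded. Joseph, Mao and Roth (2020) separate one-visit from fully interactive locally private protocols through two-party communication problems. Our lower bound also exploits the order in which parties speak. It builds on the Fisher-information method of Barnes, Han and Özgür (2020), and must additionally account for downloaded information. The two exponents $\rho$ and $2\rho$ parallel the distinction between relative entropy and variance in importance sampling (Chatterjee and Diaconis, 2018).

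**Notations.** The norm $\|\cdot\|$ is Euclidean or spectral, and logarithms are natural. The symbols $c,C$ denote positive absolute constants that may change between occurrences. Tildes hide powers of $\log(d/\varepsilon)$.

## 2 Federated Hypergradient Computation

### 2.1 Reverse Mode and Existing Approaches

Let $J_t(\zeta)=\partial_{(x,y)}q(x,y_t;\zeta)$ and $D_t=\sum_{\zeta\in S_t}J_t(\zeta)$. Reverse mode starts from $(h_N,v_N)=\nabla f(x,y_N)$. For $t=N-1,\dots,0$ it computes

$$
p_t=(\partial_aU_t)^\top v_{t+1},\qquad
(h_t,v_t)=(h_{t+1},0)+(\partial_{(x,y)}U_t)^\top v_{t+1}+D_t^\top p_t, \tag{2}
$$

and it returns $h^{\rm rev}=h_0$. Only the product $D_t^\top p_t$ involves clients. Evaluating it on an independent cohort, as AID and AggITD do for their derivative products, discards the correlation between $D_t$ and $p_t$.

### 2.2 Our Method: Exchanging Clients Through the Noise

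**Our idea.** The future of training depends on $S_t$ only through $a_t$. It is therefore enough to find clients who could have produced the same aggregate. Noise makes such clients common, because a change of client can be absorbed into $\xi_t$. The relevant likelihood ratio is

$$
w(q,\xi)=\exp\Big(\frac{\langle q,\xi\rangle}{\sigma}-\frac{\|q\|^2}{2\sigma^2}\Big). \tag{3}
$$

It depends on a single projection of $\xi$, so its moments do not involve the dimension.

**Technical challenges.** Reweighting a whole cohort or trajectory can have exponential cost in $n$ or $N$. Both algorithms therefore exchange one client at a time. For the lower bound, the server may know $f$ completely and send adaptive information about it to each client. We must show that this information is rarely relevant to the client who receives it.

## 3 Proposed Algorithms

Write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$.

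**Algorithm 1: SwapITD, with $m$ candidates per slot.**

1. Run (1), storing $y_t$, $a_t$ and the individual updates. Each member of $S_t$ occupies one slot.
2. For $t=N-1,\dots,0$:
   - Send $(x,y_t,p_t)$ to $m|S_t|$ fresh clients. Each returns $q(x,y_t;\zeta)$ and $J_t(\zeta)^\top p_t$.
   - Process the slots in turn. For a given slot, let $r$ be $a_t$ minus the updates of the current occupants of the other slots. Examine its $m$ candidates in order. A candidate with update $q'$ replaces an occupant with update $q$ with probability $\min\{1,\varphi_\sigma(r-q')/\varphi_\sigma(r-q)\}$.
   - Apply (2), replacing $D_t^\top p_t$ by the sum of the final occupants' products. An original occupant contributes zero.
3. Return $h_0$.

**Algorithm 2: TiltITD.**

1. Run (1), storing $y_t,a_t,\xi_t$.
2. For $t=N-1,\dots,0$, broadcast $(x,y_t,p_t,\xi_t)$ to a fresh $\mathrm{Poisson}(n)$ cohort $S_t'$. Apply (2), replacing $D_t^\top p_t$ by the aggregate
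$$\widehat D_t^\top p_t=\sum_{\zeta\in S_t'}w\big(q(x,y_t;\zeta),\xi_t\big)\,J_t(\zeta)^\top p_t.$$
3. Return $\widehat h=h_0$.

Like reverse mode, both algorithms use $2N$ communication rounds.

## 4 Main Results

### 4.1 Definitions and Assumptions

**Definition 1.** In a *stateless protocol*, the server knows $f$, the maps $U_t$ and all parameters, but not $P$. In each contact it sends a message to a fresh client $\zeta\sim P$. The client knows its own datum, replies once, and leaves. Adaptivity, computation and public randomness are unrestricted. The *cost* is the worst-case number of bits downloaded and uploaded, summed over clients, with each contact costing at least one bit.

Such a protocol need not run (1) at all.

**Assumption 1.** The maps $q(\cdot,\cdot;\zeta)$, $U_t$ and $f$ are continuously differentiable with uniformly bounded derivatives, and $\|q\|\le G$.

Dominated convergence then gives $\mathbb Eh^{\rm rev}=\nabla\Phi(x)$. We set $\rho=G^2/(2\sigma^2)$, with $\rho=\infty$ if $\sigma=0$. This is the zero-concentrated privacy parameter of one noisy sum (Bun and Steinke, 2016).

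The next assumption is used only where it is named.

**Assumption 2 (federated SGD).** We have $q=\nabla_yg(x,y;\zeta)$ and $U_t=(1-\lambda\mu)y-(\lambda/n)a$, with $\lambda,\mu>0$ and $\lambda\mu\le1$. Moreover, $0\preceq\nabla_y^2g\preceq L_yI$, $\|\nabla_x\nabla_yg\|\le L_x$ and $\|\nabla f\|\le M$.

### 4.2 Estimation Properties

**Theorem 1 (simulation).** *Suppose Assumption 1 holds and $\sigma>0$. For $\delta\in(0,1)$, put*

$$\ell=\log(3nN/\delta),\qquad m=\big\lceil 2\ell\exp(\rho+5\sqrt{\rho\ell})\big\rceil.$$

*Then the output of SwapITD is within total variation distance $\delta$ of $h^{\rm rev}$.*

For fixed $\rho$, the overhead is $m=(nN/\delta)^{o(1)}$. An outer algorithm that calls reverse mode $k$ times can use SwapITD with error $\delta/k$ per call. Its success probability then drops by at most $\delta$, on every instance.

**Theorem 2 (unbiased aggregation).** *Suppose Assumption 1 holds and $\sigma>0$. Then TiltITD satisfies $\mathbb E\widehat h=\nabla\Phi(x)$. If Assumption 2 also holds and $4\lambda L_y^2e^{2\rho}\le\mu$, then for all $N,n,d_1,d_2$,*

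$$\big(\mathbb E\|\widehat h\|^2\big)^{1/2}\le V:=M\big(1+6e^{\rho}L_x/\mu\big).$$

### 4.3 Convergence and Complexity Analysis

**Corollary 1.** *Under all conditions of Theorem 2, suppose $\Phi$ is $L_\Phi$-smooth and $\Phi(x_0)-\inf\Phi\le\Delta$. Run $x_{k+1}=x_k-\alpha\widehat h_k$ with $\alpha=\varepsilon^2/(L_\Phi V^2)$ for $T=\lceil2L_\Phi\Delta V^2/\varepsilon^4\rceil$ steps. Then $\frac1T\sum_{k<T}\mathbb E\|\nabla\Phi(x_k)\|^2\le\varepsilon^2$.*

We next show that noise is necessary for these guarantees. For $K\ge n$, define

$$s_K=\big(\sqrt{2\log(K/n)}-\sqrt{2\rho}\big)_+,\qquad \pi_K=\frac{e^{-s_K^2/2}}{1+s_K}.$$

**Theorem 3 (lower bound).** *Let $1\le n\le K\le d$ be integers with $d\ge C$. Let $\rho\in[1,\infty]$ and $0<\varepsilon\le c\pi_K/\sqrt n$. There is a family of instances satisfying Assumptions 1 and 2, with $d_1=d$, $d_2\le2d$, $N=G=\lambda=\mu=L_x=1$ and $L_y=0$, such that:*

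*(a) At $x=0$, $\mathbb E\|h^{\rm rev}\|^2\le C/n$. Thus reverse mode attains error $\varepsilon$ with $O(\varepsilon^{-2})$ clients, each exchanging $O(d)$ numbers.*

*(b) Any stateless protocol that estimates $\nabla\Phi(0)$ to error $\varepsilon$ with probability at least $2/3$ on every instance has cost at least*

$$c\,\frac{d}{\varepsilon^2}\cdot\frac{K\pi_K^2}{n}.$$

*(c) For a suitable $\Lambda>0$, the same bound holds for finding a point where the gradient of $\Phi(x)+\frac\Lambda2\|x\|^2$ has norm at most $\varepsilon$.*

Three choices of $K$ explain the bound.

- If $K=\lfloor ne^\rho\rfloor\le d$, then $\pi_K=1$. At $\varepsilon=c/\sqrt n$, a constant number of reverse-mode runs suffices. Simulating one run to a small constant total variation error therefore costs $\Omega(nde^\rho)$ bits. This matches the leading exponent in Theorem 1.
- If $K=\lfloor ne^{4\rho}\rfloor\le d$, the overhead is $\Omega(e^{2\rho}/\rho)$. This matches the exponent in Theorem 2.
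- If $\rho\ge\log(d/n)$, including the noiseless case, then $K=d$ gives overhead $\Omega(d/n)$.

Remark 1 in Appendix D extends the noiseless bound to small stepsizes and arbitrary horizons.

Finally, consider all instances with $N=n=G=1$, $y_0=0$, $y_1=-a_0$, $d_1=d$ and $d_2\le2d$, for which $f=f(y)$ and $\|\partial_xq\|,\|\nabla f\|,\|\nabla^2f\|\le1$. Let $B^*$ be the least cost of a stateless protocol that estimates $\nabla\Phi(0)$ to error $\varepsilon$ with probability at least $2/3$ on this class.

**Theorem 4 (optimal cost).** *For $d\ge C$, $\rho\in[1,\infty]$ and $0<\varepsilon\le d^{-1/3}$,*

$$\frac{c}{\log^5d}\cdot\frac{\Gamma d}{\varepsilon^2}\le B^*\le C\log(d/\varepsilon)\cdot\frac{\Gamma d}{\varepsilon^2},$$

*where*

$$
\Gamma=\begin{cases}
e^{2\rho},&\rho\le\frac14\log d,\\
d\exp\big(-2(\sqrt{\log d}-\sqrt\rho)^2\big),&\frac14\log d\le\rho\le\log d,\\
d,&\rho\ge\log d.
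\end{cases}
$$

With a second visit, reverse mode solves the same class with $\widetilde O(d/\varepsilon^2)$ bits for every $\rho$.

## 5 Conclusions

When clients cannot be revisited, differentiating through federated training can cost a factor $d$ more than backpropagation. Noise at the level used in private training removes this dimension dependence.

Several limitations remain. We use the noise as a computational resource and claim no privacy guarantee for the backward pass. Indeed, SwapITD exposes individual replies to the server, and TiltITD broadcasts $\xi_t$. The lower bounds use an infinite population. The optimal joint dependence on $n$ and $N$ is not determined here.

# Supplementary Materials

## A Standard Facts

**(F1) Mecke's formula** (Last and Penrose, 2017, Theorem 4.1). For a $\mathrm{Poisson}(n)$ cohort, viewed as a multiset, and integrable $\phi$,

$$\mathbb E\sum_{\zeta\in S}\phi(\zeta,S)=n\int\mathbb E\,\phi(\zeta,S\cup\{\zeta\})\,dP(\zeta).$$

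**(F2) Gaussian shift.** Completing the square gives $\mathbb E[w(q,\xi)\phi(\xi)]=\mathbb E\phi(\xi+q/\sigma)$. If $\|q\|\le G$, it also gives $\mathbb Ew(q,\xi)^k\le e^{k(k-1)\rho}$ for real $k\ge1$ or $k\le0$.

**(F3) Random matrices** (Vershynin, 2018). A standard Gaussian $d\times d$ matrix satisfies $\Pr(\|X\|>2\sqrt d+v)\le e^{-v^2/2}$. A uniform $d\times K$ sign matrix with $K\le d$ has norm at most $C_0\sqrt d$ with probability at least $1-2e^{-d}$, for an absolute $C_0$.

**(F4) Donsker–Varadhan inequality.** We have $\mathbb E_{Q'}\phi\le\mathrm{KL}(Q'\|Q)+\log\mathbb E_Qe^\phi$. Taking $\phi$ linear shows that $\|\mathbb E[\xi\mid E]\|^2\le2\log(1/\Pr E)$ for a standard Gaussian vector $\xi$ and any event $E$ of positive probability.

## B Proof of Theorem 1

We first bound the probability that one original client is never replaced.

**Lemma 1.** *Let $\zeta_0\sim P$ and $r=q(\zeta_0)+\sigma\xi$, where $\|q\|\le G$. With $m$ and $\ell$ as in Theorem 1, the probability that $m$ independent candidates are all rejected is at most $3e^{-\ell}$.*

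*Proof.* Put $\eta=e^{-\ell}$, $W=\exp(\rho+2\sqrt{\rho\ell})$ and $w(\zeta)=w(q(\zeta),r/\sigma)$. The law of $(\zeta_0,r)$ has density $w(\zeta_0)$ with respect to $Q=P\otimes\mathcal N(0,\sigma^2I)$. With $k=\sqrt{\ell/\rho}$, (F2) gives

$$\Pr(w(\zeta_0)>W)\le W^{-k}\mathbb E_Qw^{1+k}\le\eta,\qquad Q(w<1/W)\le W^{-k}\mathbb E_Qw^{-k}\le\eta. \tag{4}$$

Let $\bar w(r)=\int\min\{w(\zeta),W\}\,dP(\zeta)$. When $w(\zeta_0)\le W$, a candidate replaces $\zeta_0$ with conditional probability

$$\int\min\{1,w(\zeta)/w(\zeta_0)\}\,dP(\zeta)\ge\bar w(r)/W.$$

For any $b>0$, changing measure gives

$$\Pr\big(w(\zeta_0)\le W,\ \bar w\le b\big)\le\mathbb E_Q[\bar w\,\mathbf 1\{\bar w\le b\}]\le b\,Q(\bar w\le b). \tag{5}$$

For $b=\eta$, this is at most $\eta$. For $b=1/(2W)$, the event $\bar w\le b$ forces $P\{\zeta:w(\zeta)<1/W\}\ge1/2$. By (4) and Markov's inequality, that event has $Q$-probability at most $2\eta$. So (5) is again at most $\eta$.

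Take $b=\max\{\eta,1/(2W)\}$. The probability of rejecting all candidates is at most $2\eta+e^{-mb/W}$. Considering $\ell\le\rho$ and $\ell>\rho$ separately gives $\min\{\ell,\log W\}\le3\sqrt{\rho\ell}$. Hence $W/b\le2\exp(\rho+5\sqrt{\rho\ell})$, and $mb/W\ge\ell$. ∎

*Proof of Theorem 1.* Condition on the cohort sizes. Relative to copies of $P$ and Lebesgue measure, the clients and aggregates have joint density

$$\prod_{t<N}\varphi_\sigma\Big(a_t-\sum_iq(x,y_t;\zeta_{t,i})\Big),$$

where $y_t$ is a function of $a_0,\dots,a_{t-1}$. Each candidate test is a Metropolis–Hastings update of one coordinate of this law, with proposal $P$. The tests do not use $p_t$. Thus the configuration has its original law after every test.

In particular, just before a slot is processed, its occupant and residual have the law in Lemma 1, conditionally on $y_t$. The expected number of slots is $nN$. Some original client therefore survives with probability at most $3nNe^{-\ell}=\delta$.

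Exact reverse mode on the final configuration has the law of $h^{\rm rev}$. It equals the output of SwapITD whenever no original client survives. ∎

## C Proofs of Theorem 2 and Corollary 1

**Unbiasedness.** Condition on $a_0,\dots,a_{t-1}$ and abbreviate $q(\zeta)=q(x,y_t;\zeta)$. For bounded measurable $\phi$, (F1) and (F2) give

$$
\begin{aligned}
\mathbb E[D_t\phi(a_t)]&=n\int J_t(\zeta)\,\mathbb E\phi(a_t+q(\zeta))\,dP(\zeta)\\
&=n\int J_t(\zeta)\,\mathbb E[w(q(\zeta),\xi_t)\phi(a_t)]\,dP(\zeta)=\mathbb E[\widehat D_t\phi(a_t)].
\end{aligned}
$$

Hence $D_t$ and $\widehat D_t$ have the same conditional mean given $a_0,\dots,a_t$.

Let $\Omega_t=(S_t,\xi_t,S_t')$ and $a=(a_0,\dots,a_{N-1})$. The pair $(\Omega_t,a_t)$ depends on earlier rounds only through $a_{<t}$. The joint law therefore factors as

$$\prod_t\mathrm{Law}(a_t\mid a_{<t})\prod_t\mathrm{Law}(\Omega_t\mid a_{\le t}).$$

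So the $\Omega_t$ are independent given $a$, and $\mathbb E[D_t\mid a]=\mathbb E[\widehat D_t\mid a]$.

The output of (2) is affine in each $D_t$ separately, with bounded coefficients determined by $a$. All products are integrable, because the conditional means of $\|D_t\|$ and $\|\widehat D_t\|$ given $\Omega_{<t}$ are uniformly bounded. It follows that $\mathbb E[\widehat h\mid a]=\mathbb E[h^{\rm rev}\mid a]$.

**Second moment.** Let $W_t=n^{-1}\sum_{\zeta\in S_t'}w(q(\zeta),\xi_t)$. By (F2) and Minkowski's inequality,

$$\mathbb E[W_t^2\mid\Omega_{<t}]\le n^{-2}\,\mathbb E|S_t'|^2\,e^{2\rho}\le2e^{2\rho}.$$

Under Assumption 2, the recursion becomes

$$v_t=\big((1-\lambda\mu)I-\lambda\widehat H_t\big)v_{t+1},\qquad h_t=h_{t+1}-\lambda\widehat B_tv_{t+1}.$$

Since the weights are positive, $0\preceq\widehat H_t\preceq L_yW_tI$ and $\|\widehat B_t\|\le L_xW_t$. The norm $r_t$ of the matrix in the first recursion satisfies $r_t^2\le(1-\lambda\mu)^2+\lambda^2L_y^2W_t^2$. Thus

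$$\mathbb E[r_t^2\mid\Omega_{<t}]\le1-\lambda\mu+2\lambda^2L_y^2e^{2\rho}\le1-\lambda\mu/2.$$

Pathwise, $\|\widehat h\|\le M+\lambda L_xM\sum_tW_t\prod_{s>t}r_s$. Apply Minkowski's inequality, and in each summand integrate out the latest round first. This gives

$$\big(\mathbb E\|\widehat h\|^2\big)^{1/2}\le M+\sqrt2e^\rho\lambda L_xM\sum_{k\ge0}(1-\lambda\mu/4)^k\le V.\qquad∎$$

**Corollary 1.** Smoothness and Theorem 2 give

$$\mathbb E\Phi(x_{k+1})\le\mathbb E\Phi(x_k)-\alpha\,\mathbb E\|\nabla\Phi(x_k)\|^2+L_\Phi\alpha^2V^2/2.$$

Summing bounds the required average by $\Delta/(\alpha T)+L_\Phi\alpha V^2/2\le\varepsilon^2$. ∎

## D Proof of Theorem 3

### D.1 The hard instances

Each client has one of $K$ types, and the server holds one vector per type. A client's matrix is informative about the hypergradient only when combined with the vector of that type. The server learns the type too late to send the right vector.

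**Population.** An instance is indexed by a unit vector $\theta\in\mathbb R^d$ and a table $u=(u_1,\dots,u_K)$ with $u_k\in\{\pm1\}^d$. Write $\bar u_k=u_k/\sqrt d$. Call the table *good* if

$$\|[\bar u_1,\dots,\bar u_K]\|\le C_0,\qquad\Big\|\sum_k\bar u_k\Big\|^2\ge K/2.$$

For a uniform table, the second quantity has mean $K$ and variance at most $2K^2/d$. By (F3) and Chebyshev's inequality, the table is good with probability at least $0.99$ for large $d$. The family consists of all $\theta$ and all good tables.

Fix $\gamma\in(0,1/2]$, to be chosen later. A client is $\zeta=(j,X)$, where $j$ is uniform on $\{1,\dots,K\}$. Given $j$, the rows $X_1,\dots,X_d\in\mathbb R^d$ are independent, and row $i$ has density

$$1+\gamma u_{j,i}\sin\langle\theta,X_i\rangle \tag{6}$$

with respect to $\mathcal N(0,I_d)$. Define

$$A=\frac{X}{5\sqrt d}\mathbf 1\{\|X\|\le5\sqrt d\},\qquad q(x;\zeta)=-\frac{(e_j,Ax)}{\sqrt{1+\|Ax\|^2}}\in\mathbb R^K\times\mathbb R^d,$$

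and $g=\langle y,q\rangle$. Then $\|q\|=1$ and $\|\partial_xq\|\le1$. At $x=0$, $\partial_xq=-(0,A)$. We take $y_0=0$, and the update is $y_1=-a_0/n$.

**Validation loss.** Put $t=\sqrt{2\log(K/n)}$, $\tau=\sigma t$ and $\omega=1/(8\log d)$. Let $\psi$ be smooth and nondecreasing, equal to zero below $\tau$ and one above $\tau+\omega$, with $|\psi''|\le C/\omega^2$. Nonnegativity and Taylor's theorem imply $(\psi')^2\le C\psi/\omega^2$. For $z=(z',z'')$, set

$$R=n+\sum_k\psi(z_k'),\qquad F(z)=R^{-1/2}\sum_k\psi(z_k')\sin\langle\bar u_k,z''\rangle,\qquad f(y)=F(ny)/n.$$

To check regularity, use the variables $z_k'$ and $\langle\bar u_k,z''\rangle$. Both $R$ and the sum in $F$ have absolute value at most $R$ and gradient norm at most $C\sqrt R/\omega$. Their Hessians are block diagonal with norm at most $C/\omega^2$. Since $R\ge1$ and the table is good, the product and chain rules give

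$$\|\nabla F\|\le C\log d,\qquad\|\nabla^2F\|\le C\log^2d,\qquad\|\nabla_{z''}F\|\le C_0. \tag{7}$$

### D.2 The hypergradient reveals $\theta$

**Lemma 2.** *For large $d$, $\mathbb E[A\mid j]=\bar\gamma\,\bar u_j\theta^\top$ with $\gamma/10\le\bar\gamma\le\gamma/5$.*

*Proof.* Multiply row $i$ by $u_{j,i}$. This preserves $\|X\|$ and makes the rows identically distributed. Their joint law is invariant under row permutations and under orthogonal maps fixing $\theta$. This proves the stated form, with

$$5\bar\gamma=\gamma e^{-1/2}-\mathbb E[\alpha_1\mathbf 1_E],$$

where $\alpha_1$ is the inner product of the first transformed row with $\theta$, and $E=\{\|X\|>5\sqrt d\}$.

Under the standard Gaussian law $\mathbb E_0$, the last expectation is zero by symmetry. The likelihood ratio $\mathcal L$ satisfies $\mathbb E_0(\mathcal L-1)^2\le(1+\gamma^2)^d-1\le d\gamma^2e^{d/4}$. Hölder's inequality and (F3) yield

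$$|\mathbb E[\alpha_1\mathbf 1_E]|=|\mathbb E_0[(\mathcal L-1)\alpha_1\mathbf 1_E]|\le\gamma\sqrt d\,e^{d/8}\cdot3^{1/4}e^{-9d/8}\le\gamma/10.\qquad∎$$

**Lemma 3.** *For a good table, $\nabla\Phi(0)=b\theta$ with $b\ge c\gamma\pi_K/\sqrt n$, and $\mathbb E\|h^{\rm rev}\|^2\le C/n$.*

*Proof.* Let $\nu_j$ count the clients of type $j$. These counts are independent $\mathrm{Poisson}(n/K)$ variables. At $x=0$, after changing the sign of the noise, $ny_1=(\nu+\sigma\xi',\sigma\xi'')$. Moreover,

$$h^{\rm rev}=\frac1n\sum_{\zeta\in S_0}A(\zeta)^\top v,\qquad v=\nabla_{z''}F(ny_1).$$

Given the types and the noise, $v$ is fixed and the matrices are independent. By (7), the conditional variance of $nh^{\rm rev}$ is at most $C|S_0|$. By Lemma 2, its conditional mean is $\bar\gamma\langle\sum_j\nu_j\bar u_j,v\rangle\theta$, whose squared norm is at most $C\|\nu\|^2$. Since $\mathbb E\|\nu\|^2=n+n^2/K\le2n$, the second-moment bound follows.

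Write $\psi_k=\psi(\nu_k+\sigma\xi_k')$. Put $E_1=\mathbb E[\nu_1\psi_1/\sqrt R]$ and $E_0=\mathbb E[\nu_1\psi_2/\sqrt R]$, with $E_0=0$ if $K=1$. Integrating out $\xi''$ and using symmetry gives $\nabla\Phi(0)=b\theta$, where

$$b=\frac{\bar\gamma e^{-\sigma^2/2}}{n}\Big[KE_1+E_0\Big(\Big\|\sum_k\bar u_k\Big\|^2-K\Big)\Big].$$

By (F1), $\mathbb E[\nu_1\phi(\nu_1)]=(n/K)\mathbb E\phi(\nu_1+1)$. Increasing $\nu_1$ raises $\psi_1/\sqrt R$ and lowers $\psi_2/\sqrt R$, and these two variables have equal means. Hence $0\le E_0\le E_1$, and the bracket is at least $KE_1/2$.

Next, $\mathbb E\psi_k\le\Pr(\nu_k\ge1)+\Pr(\sigma\xi_k'>\tau)\le2n/K$. Let $\pi_0=\Pr(1+\sigma\xi_1'\ge\tau+\omega)$. By (F1), independence and Jensen's inequality,

$$KE_1\ge\frac{n\pi_0}{\sqrt{n+1+2n}}\ge\frac{\pi_0\sqrt n}{2}.$$

Since $\sigma^2\le1/2$, it remains to show $\pi_0\ge c\pi_K$. If $\sigma=0$, then $\pi_0=1$. Otherwise put $s=1/\sigma=\sqrt{2\rho}$, so that $\pi_0=\Pr(\xi_1'\ge t-s+\omega s)$. If $s\ge2t$, this is at least $1/2$. If $s<2t$, then $\omega s\le1/(1+t)\le1/(1+s_K)$, and

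$$\pi_0\ge\Pr\Big(s_K+\frac1{1+s_K}\le\xi_1'\le s_K+\frac2{1+s_K}\Big)\ge c\pi_K.\qquad∎$$

### D.3 A single visit reveals little

Consider a protocol of cost $B$. Draw the table uniformly and give it to the server, which stops immediately if the table is not good. Fix all protocol randomness, and pad the execution with empty contacts until there are exactly $B$ contacts.

Let $\mathcal S$ be the score of the transcript given the table, that is, the gradient of its log probability with respect to $\theta$ on the unit sphere. There are finitely many transcripts. By (6), their probabilities are smooth in $\theta$ and their support does not depend on $\theta$.

**Lemma 4.** *For every $\theta$, averaging over the table, $\mathbb E\|\mathcal S\|^2\le C\gamma^2(d/K)B$.*

*Proof.* Consider one contact, with download $Z^\downarrow$, client $(j,X)$ and reply $Z^\uparrow$. Put $\alpha=X\theta$ and $X_\perp=X(I-\theta\theta^\top)$. By (6), the score of the client's datum is $\gamma X_\perp^\top\chi$, where

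$$\chi_i=\frac{u_{j,i}\cos\alpha_i}{1+\gamma u_{j,i}\sin\alpha_i}\in[-2,2].$$

The score of the reply is the conditional mean of this vector given $(u,Z^\downarrow,Z^\uparrow)$.

The matrix $X_\perp$ is standard Gaussian on its subspace and independent of $(u,Z^\downarrow,j,\alpha)$. The reply is a function of $(Z^\downarrow,j,\alpha,X_\perp)$. Therefore

$$\bar Y:=\mathbb E[X_\perp\mid u,Z^\downarrow,j,\alpha,Z^\uparrow]$$

is a function of $(Z^\downarrow,j,\alpha,Z^\uparrow)$ alone. By Jensen's inequality, the reply's score has second moment at most $\gamma^2\mathbb E\|\bar Y^\top\chi\|^2$. We bound this in three steps, writing $H$ for entropy and $I$ for mutual information.

*Upload.* Applying (F4) conditionally on $(Z^\downarrow,j,\alpha)$ gives

$$\mathbb E\|\bar Y\|_F^2\le2H(Z^\uparrow). \tag{8}$$

*Download.* The type $j$ is independent of $(u,Z^\downarrow)$. Given $(j,u_j)$, the matrix $X$ is independent of $Z^\downarrow$. The table entries are also independent. Hence

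$$I(u_j;Z^\downarrow\mid j,X)\le I(u_j,X;Z^\downarrow\mid j)=\frac1K\sum_kI(u_k;Z^\downarrow)\le\frac{H(Z^\downarrow)}K. \tag{9}$$

*Combining the bounds.* Given only $(j,X)$, the signs $u_{j,i}$ are independent, with probabilities $(1\pm\gamma\sin\alpha_i)/2$. Under this reference law, the $\chi_i$ are independent and centered.

Let $Y$ be a fixed matrix with $\|Y\|\le5\sqrt d$, and let $\beta=1/(400d)$. Introduce an independent standard Gaussian vector $\xi$. Under the reference law, Hoeffding's lemma gives

$$\mathbb Ee^{\beta\|Y^\top\chi\|^2}=\mathbb Ee^{\sqrt{2\beta}\langle Y\xi,\chi\rangle}\le\mathbb Ee^{4\beta\|Y\xi\|^2}=\det(I-8\beta Y^\top Y)^{-1/2}\le e^{8\beta\|Y\|_F^2}.$$

Now obtain $Y$ by clipping the singular values of $\bar Y$ at $5\sqrt d$. This matrix is determined by $(Z^\downarrow,j,X)$. Apply (F4) conditionally on these variables, against the reference law. The expected relative entropy is the left side of (9). With (8), we obtain

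$$\mathbb E\|Y^\top\chi\|^2\le16H(Z^\uparrow)+400(d/K)H(Z^\downarrow).$$

For the remainder, Jensen's inequality and (F3) give

$$\mathbb E\|(\bar Y-Y)^\top\chi\|^2\le4d\,\mathbb E\big(\|X_\perp\|-5\sqrt d\big)_+^2\le8de^{-9d/2}\le1.$$

As $K\le d$, the reply's score has second moment at most $C\gamma^2(d/K)\big(H(Z^\uparrow)+H(Z^\downarrow)+1\big)$.

Given the table, the scores of successive replies are martingale differences with sum $\mathcal S$, so their second moments add. A random binary string has entropy at most $C(1+\mathbb E[\text{length}])$. Summing over the contacts proves the lemma. ∎

### D.4 Completing the proof

Choose $\gamma=C\varepsilon\sqrt n/\pi_K$ so that Lemma 3 gives $b\ge10\varepsilon$. The restriction on $\varepsilon$ ensures $\gamma\le1/2$. Part (a) follows from Lemma 3 by averaging $O(1/(n\varepsilon^2))$ runs.

For (b), draw $\theta$ uniformly from the sphere. Let $\widehat\theta$ be the normalized output, or any fixed unit vector if the output is zero. With probability at least $0.66$, the table is good and the error is at most $b/10$. On this event $\langle\widehat\theta,\theta\rangle\ge0.99$. Thus $\mathbb E\langle\widehat\theta,\theta\rangle\ge1/4$.

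Linear functions are eigenfunctions of the spherical Laplacian with eigenvalue $-(d-1)$. Integrate by parts in $\theta$ for each table, transcript and value of the protocol randomness. By Lemma 4,

$$\frac{d-1}4\le(d-1)\,\mathbb E\langle\widehat\theta,\theta\rangle=\mathbb E\langle\widehat\theta,\mathcal S\rangle\le\sqrt{C\gamma^2dB/K}.$$

Therefore $B\ge cdK/\gamma^2$, which is (b).

For (c), the second derivatives of $q$ and $f$ are uniformly bounded, so all objectives in the family share a finite smoothness constant $L$. Take $\Lambda=100L$. If $\|\nabla\Phi(x)+\Lambda x\|\le\varepsilon$, then $h=-\Lambda x$ satisfies $\|h-b\theta\|\le b/10+\|h\|/100$. Hence $\|h-b\theta\|\le b/9$, and $h/\|h\|$ again has inner product at least $0.99$ with $\theta$. The same argument applies. ∎

**Remark 1 (other stepsizes and horizons).** Let $\sigma=0$, $\mu=1$, $\lambda\in(0,1]$ and $N\ge1$. Suppose $\bar n=n\sum_{k<N}(1-\lambda)^k\le d$. A client from round $N-1-k$ enters $z=(n/\lambda)y_N$ with weight $(1-\lambda)^k$.

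Take $K=d$, $\tau=0$ and $\omega=1/2$. Replace $n$ by $\bar n$ in $R$, set $f=F(z)/\bar n$, and let $\nu_j$ be the total weight of type $j$. Then $\mathbb E\psi_k\le C\mathbb E\nu_k=C\bar n/K$. Rounds with weight at least $1/2$ contribute at least half of $\bar n$. Applying (F1) to each round in Lemma 3 gives $E_0\le E_1$ and $KE_1\ge c\sqrt{\bar n}$, so $b\ge c\gamma/\sqrt{\bar n}$.

Lemma 4 is unchanged. The cost is therefore at least $cd^2/(\bar n\varepsilon^2)$ for $\varepsilon\le c/\sqrt{\bar n}$.

## E Proof of Theorem 4

**Lower bound.** Apply Theorem 3 with $n=1$ and $K=\lfloor\min\{d,e^{4\rho}\}\rfloor$. Then

$$K\pi_K^2\ge c\Gamma/\log d,\qquad \pi_K\ge cd^{-1/4}/\sqrt{\log d}.$$

By (7), dividing $f$ by $C\log^2d$ places the instances in the required class. Error $\varepsilon$ then corresponds to error $C\varepsilon\log^2d$ in Theorem 3. This is admissible when $\varepsilon\le d^{-1/3}$ and $d$ is large, and the lower bound follows.

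**Upper bound.** We first count real numbers. Let $J=\partial_xq$ and $p=-\nabla f(-a_0)$, so that $\nabla\Phi(0)=\mathbb E\sum_{\zeta\in S_0}J^\top p$. Generate $\xi$ from public randomness, and recall that $\mathbb E|S_0|^2=2$.

If $\rho\ge\log d$, each client uploads $q$ and $J$. A run uses $O(d^2)$ numbers in expectation and has second moment at most $2$. If $\rho\le\frac14\log d$, a run of TiltITD uses $O(d)$ numbers in expectation and has second moment at most $2e^{2\rho}$. Averaging gives the claimed count in both cases.

In the remaining range, put

$$k=\sqrt{\log d/\rho}\in[1,2],\qquad W=e^{(2k-1)\rho},\qquad\eta=e^{-(k-1)^2\rho}.$$

Then $\Gamma=d\eta^2$ and $\eta\ge d^{-1/4}\ge\varepsilon^2$. By (F2),

$$\mathbb E[w^2\mathbf 1\{w\le W\}]\le W^{2-k}e^{k(k-1)\rho}=\Gamma,\qquad \mathbb E[w\mathbf 1\{w>W\}]\le W^{1-k}e^{k(k-1)\rho}=\eta.$$

By (F1) and (F2), with an independent cohort $S_0'$,

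$$\nabla\Phi(0)=\mathbb E\sum_{\zeta\in S_0'}w(q,\xi)\mathbf 1\{w(q,\xi)\le W\}J^\top p+\mathbb E\sum_{\zeta\in S_0}\mathbf 1\{w(q,\xi+q/\sigma)>W\}J^\top p.$$

The first sum is computed as in TiltITD. Its second moment is at most $2\Gamma$, so $O(\Gamma/\varepsilon^2)$ runs of $O(d)$ numbers suffice.

For the second sum, each training client evaluates its own indicator and uploads $J$ only when the indicator equals one. By (F2), this has probability at most $\eta$. The second moment is at most $2\eta$, so $O(\eta/\varepsilon^2)$ runs suffice, each using $O(d+\eta d^2)$ numbers in expectation. The total for both sums is $O(\Gamma d/\varepsilon^2)$.

**Rounding.** Round the coordinates of each $q$ toward zero, with total error at most $c\varepsilon$, and keep $J$ unchanged. Since $f$ is $1$-smooth, the target changes by at most $2c\varepsilon$. The identities above use only $\|q\|\le1$, so they remain exact for the rounded updates.

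Transmit $p$, the weights, the products and the Jacobians to accuracy $c\varepsilon$. Since $\mathbb Ew=1$, this changes the estimate by $O(c\varepsilon)$ in expectation and takes $O(\log(d/\varepsilon))$ expected bits per number. Choose the constants so that the error exceeds $\varepsilon$ with probability at most $1/6$. Stop the protocol if it would exceed six times its expected-cost bound. By Markov's inequality, the resulting protocol has the stated worst-case cost and succeeds with probability at least $2/3$. ∎
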